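# Drift and Consensus of Adapted Parameters in Noisy Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous agents can acquire a common vector field by feeding their diffusive coupling signal into a parameter update. This paper studies that mechanism on a connected undirected graph when the agents are driven by independent white noises of equal intensity.

If the node dynamics are globally Lipschitz and some combination of the regressors is contractive, the parameters are almost surely unbounded for all positive gains and noise levels, even under persistent excitation. Outside a set of times of finite length, their squared norm grows linearly, at an explicit rate that does not depend on the regressor. For agents that adapt a linear damping and a persistently exciting forcing, and for almost every initial condition, the collective motion dies out and each damping becomes proportional to the square root of the agent's degree.

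For arbitrary smooth node dynamics, we derive the strong-coupling limit on finite time intervals from synchronized initial states. In this limit the mean parameter moves against the divergence of the regressor, at a rate independent of the topology.

Finally, we give a modified law that exchanges only states and projects onto a known convex set. It keeps all parameters at their initial average, up to a long-run mean-square error of the order of the noise variance. It requires Lipschitz, dissipative and uniformly exciting dynamics and a coupling gain above an explicit threshold, but neither contraction nor slow adaptation.

## I. Introduction

Fireflies and pacemaker cells synchronize although no two of them are alike. For diffusively coupled systems, exact synchronization calls for a shared internal model [1]. Without one, strong coupling can still produce approximate agreement along the averaged vector field, known as the blended dynamics [2], [3], [4]. Shim, Lee, and Anderson [5] asked whether agents can acquire a shared model through the very act of synchronizing. They considered

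$$\dot x_i=\psi_o(x_i,t)+\psi(x_i,t)\theta_i+u_i,\qquad u_i=k\sum_{j\in\mathcal N_i}(x_j-x_i),\tag{1}$$

$$\dot\theta_i=g\,\psi^T(x_i,t)\,u_i,\qquad i=1,\dots,N,\tag{2}$$

where $x_i\in\mathbb R^n$ is the state, $\theta_i\in\mathbb R^p$ is the parameter, and $\mathcal N_i$ is the neighbor set of agent $i$. No parameter is ever communicated.

For scalar agents with $\psi_o=0$, contractive blended dynamics, persistent excitation, large $k$, and $g=1/\sqrt k$, they proved that all $\theta_i$ converge to one value close to their initial average. They suggested (2) as a model of adaptation in biological and social groups, and named oscillators as a case needing further study.

The members of such groups are noisy, so it matters whether the agreement lasts under noise. In classical adaptive control, persistent excitation gives robustness, and parameter drift signals a lack of excitation [6], [7]. That reasoning relies on a true parameter, and (1)–(2) has none. Excitation pulls the $\theta_i$ toward each other, but nothing holds their common value in place.

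We show that noise moves this value in a definite direction. Under the assumptions stated in Section II, the results are as follows.

1. If some combination of the regressors is contractive, the parameters diverge like $\sqrt t$. The constant depends only on the gains, the noise, the state dimension, and the number of edges (Theorem 1).
2. For a class containing the first example of [5], the parameter of an agent with $d_i$ neighbors has size $\sigma\sqrt{gkn\,d_i\,t}$, where $\sigma$ is the noise intensity. On an irregular graph, the law therefore *creates* heterogeneity (Theorem 2).
3. For any smooth node dynamics, including oscillatory and chaotic ones, the strong-coupling limit contains a parameter drift proportional to $-\operatorname{div}\psi$. If $\operatorname{div}\psi_o\ge0$, almost no solution of this limit is bounded (Theorem 3).
4. Averaging the regressor over the two ends of each edge removes the drift. Together with a projection, this yields noise-robust consensus at the exact initial average (Theorem 4).

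A law of the form (2), and the quadratic energy that we use, go back to Wang and Slotine [8]. They remarked that a network in which every node adapts may settle on undesirable parameters. Deterministic parameter agreement among oscillators was studied in [9], [10], and frequency adaptation of noisy phase oscillators in [11]. Noise-induced drift along a strongly attracting manifold is a classical phenomenon [12], and Theorem 3(i) identifies it for (2).

Two of our tools come from statistical mechanics. Lemma 5 is a variant of the integral fluctuation theorem [13], and its two uses are modeled on the positivity of entropy production [14] and on the thermodynamic uncertainty relation [15]. The projection in Theorem 4 is the one used in dual averaging [16]. We are not aware of an earlier long-time analysis of (2) under noise.

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $x=\operatorname{col}(x_1,\dots,x_N)$, and similarly for other stacked vectors, and set

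$$\chi_o=\frac1N\sum_i x_i,\qquad \vartheta_o=\frac1N\sum_i\theta_i,\qquad \tilde x_i=x_i-\chi_o,\qquad d_i=|\mathcal N_i|.$$

The vector $\operatorname{div}\psi\in\mathbb R^p$ lists the divergences of the columns of $\psi$. A property holds for *nearly all* $t$ if it holds outside a possibly random set of finite Lebesgue measure. "Almost every initial condition" refers to Lebesgue measure. The notation $F\asymp G$ means that $F/G$ eventually lies between two positive, possibly random, constants.

## II. Main Results

Let $N\ge2$, let $\psi$ and $\psi_o$ be of class $C^3$, and put $f_\vartheta:=\psi_o+\psi\vartheta$ for $\vartheta\in\mathbb R^p$. We replace (1) by

$$dx_i=\big(f_{\theta_i}(x_i,t)+u_i\big)\,dt+\sigma\,dW_i,\tag{3}$$

where $W_1,\dots,W_N$ are independent standard Brownian motions in $\mathbb R^n$. Initial conditions are deterministic. Unless stated otherwise, $k$, $g$, and $\sigma$ are arbitrary positive numbers.

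**Assumption 1.** The agents interact over a connected undirected graph.

We denote its Laplacian by $\mathcal L$, with eigenvalues $0<\lambda_2\le\dots\le\lambda_N$ besides the simple eigenvalue $0$.

**Assumption 2.** The functions $\partial\psi/\partial x$, $\partial\psi_o/\partial x$, $\psi(0,t)$, and $\psi_o(0,t)$ are bounded. The function $\partial\psi/\partial t$ is bounded on bounded sets of $x$, uniformly in $t$.

This rules out finite escape of the states while the parameters are bounded.

**Assumption 3.** There are $\theta^*\in\mathbb R^p$ and $c>0$ such that

$$(y-y')^T\big(\psi(y,t)-\psi(y',t)\big)\theta^*\le-c\|y-y'\|^2\qquad\forall y,y',t.$$

This is weaker than the contraction assumption of [5], because $\theta^*$ need not be related to the parameters of the agents. It holds, for instance, whenever $-x$ is a column of $\psi$.

**Theorem 1.** *Under Assumptions 1–3, the system (2)–(3) has the following properties.*

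*(i) For every initial condition, almost surely, the solution exists for all $t\ge0$ and*

$$\sum_{i=1}^N\|\theta_i(t)\|^2=gkn\sigma^2\Big(\sum_{i=1}^Nd_i\Big)t+O(t^{3/4})\qquad\text{for nearly all }t.\tag{4}$$

*(ii) For almost every initial condition, almost surely,*

$$\theta^{*T}\vartheta_o(t)\asymp\sqrt t,\qquad \frac1t\int_0^t\|\tilde x\|^2d\tau\asymp\frac1{\sqrt t}.$$

So the agents do synchronize in time average, but only at the price of unbounded parameters. When $\psi_o=0$, part (i) uses Assumption 2 only to exclude finite escape, and it needs only $\psi\in C^1$. Under the hypotheses of [5], therefore, almost every noisy solution either escapes in finite time or obeys (4).

The next theorem describes how the growth in (4) is shared among the agents.

**Theorem 2.** *Let Assumptions 1–3 hold with $\psi_o=0$. For almost every initial condition of (2)–(3), the following holds almost surely.*

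*(i) Let $\psi(x,t)=[-x,\ \phi(t)]$, where $\int_t^{t+\ell}\phi^T\phi\,d\tau\ge c_\phi I$ for some $\ell,c_\phi>0$ and all $t\ge0$. Write $\theta_i=\operatorname{col}(\alpha_i,\beta_i)$ with $\alpha_i\in\mathbb R$. Then, for every $i$,*

$$\frac{\alpha_i(t)}{\sqrt t}\to\sigma\sqrt{gkn\,d_i},\qquad\frac{\beta_i(t)}{\sqrt t}\to0,\qquad x_i(t)\to0 .$$

*(ii) Let $\psi(x,t)=[\nabla U_1(x),\dots,\nabla U_q(x),\ \phi(t)]$. On the event that $\|x(t)\|=o(t^{1/4})$, one has $\|\theta_i(t)\|^2/t\to gkn\sigma^2d_i$ for every $i$.*

For $n=1$, every column that depends only on $x$ is a gradient. Part (ii) is conditional on the growth of the states, while part (i) is not.

We now drop Assumptions 2 and 3. Let $\bar W=\frac1N\sum_iW_i$ and

$$\gamma:=\frac{g\sigma^2}{2}\Big(1-\frac1N\Big).$$

Consider the Itô system

$$\begin{aligned}
ds&=f_{\eta_o}(s,t)\,dt+\sigma\,d\bar W,\\
d\eta_i&=-g\psi^T(s,t)\big[\psi(s,t)(\eta_i-\eta_o)\,dt+\sigma\,d(W_i-\bar W)\big]-\gamma\operatorname{div}\psi(s,t)\,dt,
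\end{aligned}\tag{5}$$

where $\eta_o=\frac1N\sum_i\eta_i$. Averaging over $i$ gives a closed system, which is the blended dynamics of the noisy adaptive network:

$$ds=f_{\eta_o}(s,t)\,dt+\sigma\,d\bar W,\qquad \dot\eta_o=-\gamma\operatorname{div}\psi(s,t).\tag{6}$$

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Fix $g,\sigma,T>0$, and let $x_i(0)=s(0)$ and $\theta_i(0)=\eta_i(0)$ for all $i$. On the event that the solution of (5) exists on $[0,T]$, the solution of (2)–(3) satisfies*

$$\sup_{t\le T}\big(\|x_i(t)-s(t)\|+\|\theta_i(t)-\eta_i(t)\|\big)\to0\quad\text{in probability as }k\to\infty.$$

*(ii) Suppose that $\operatorname{div}\psi_o\ge0$. For almost every initial condition of (6), the following holds almost surely. If the solution is global and $S:=\limsup_{t\to\infty}\frac1t\int_0^t\|s\|^2d\tau$ is finite, then for each $K<\gamma\sigma^2n^2/(NS)$,*

$$\|\eta_o(t)\|^2\ge Kt\qquad\text{for nearly all }t.$$

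*Here any $K$ is allowed when $S=0$. In particular, the solution is not bounded.*

Part (ii) assumes only smoothness of $\psi$. For $\psi_o=0$, no choice of regressor keeps (6) bounded, and so we change the law.

Let $\Theta\subset\mathbb R^p$ be a compact convex set known to the agents, with Euclidean projection $\Pi$. Replace (2) by

$$\dot w_i=gk\sum_{j\in\mathcal N_i}\frac{\psi^T(x_i,t)+\psi^T(x_j,t)}{2}\,(x_j-x_i),\qquad\theta_i=\Pi(w_i),\qquad w_i(0)\in\Theta.\tag{7}$$

Agent $i$ now uses the states of its neighbors individually, and not only through their sum. It still receives no parameters.

**Assumption 4.**

(a) There are $c_0,c_1>0$ such that $y^Tf_\vartheta(y,t)\le c_0-c_1\|y\|^2$ for all $y$, $t$, and $\vartheta\in\Theta$.

(b) For each $M>0$ there are $\ell,c_2>0$ such that $\int_{t_0}^{t_0+\ell}\psi^T(y,t)\psi(y,t)\,dt\ge c_2I$ along every solution of $\dot y=f_\vartheta(y,t)$ with $\vartheta\in\Theta$, $t_0\ge0$, and $\|y(t_0)\|\le M$.

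Both conditions follow from the contraction and excitation assumptions of [5], imposed on $\Theta$, because every solution then approaches an exciting one at a uniform exponential rate. They also admit non-contractive systems (Section IV).

By Assumption 2, there is $L\in\mathbb R$ such that

$$(y-y')^T\big(f_\vartheta(y,t)-f_\vartheta(y',t)\big)\le L\|y-y'\|^2\qquad\forall y,y',t,\ \forall\vartheta\in\Theta.$$

**Theorem 4.** *Let Assumptions 1, 2, and 4 hold, let $k\lambda_2>L$, and let $\vartheta_o(0)$ lie in the interior of $\Theta$. Then there is a constant $C$, independent of $t\ge0$ and $\sigma\in[0,1]$, such that the solution of (3) and (7) satisfies*

$$\mathbb E\int_0^t\sum_{i=1}^N\Big(\|\theta_i(\tau)-\vartheta_o(0)\|^2+\|\tilde x_i(\tau)\|^2\Big)d\tau\le C(1+\sigma^2t).\tag{8}$$

*If $\sigma=0$, then $\theta_i(t)\to\vartheta_o(0)$ and $\tilde x(t)\to0$.*

Without noise, every agent thus learns exactly the blended vector field of the initial population. In the contractive case $L<0$, all positive gains are admissible.

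We close this section with the idea behind these results. Summing (2) over the agents gives a sum over the edges $\{i,j\}$:

$$\dot\vartheta_o=-\frac{gk}{N}\sum_{\{i,j\}}\big(\psi(x_i,t)-\psi(x_j,t)\big)^T(x_i-x_j).\tag{9}$$

This is quadratic in the disagreement, so it is harmless if the disagreement dies out. Under noise and strong coupling, however, the $l$th disagreement mode keeps a variance of about $\sigma^2/(2k\lambda_l)$ in each coordinate. Hence, on average,

$$k\sum_{\{i,j\}}(x_i-x_j)(x_i-x_j)^T\approx\frac{\sigma^2}{2}(N-1)I_n .$$

The gain $k$ and the topology have both canceled, and (9) becomes the second equation of (6). In (7), the two ends of an edge receive opposite updates, so no such term arises.

## III. Proofs of the Theorems

### A. Analytical Framework

Let $b=\operatorname{col}(b_1,\dots,b_N)$ be the drift of (3), and define

$$\mathcal E(x)=\sum_{\{i,j\}}\|x_i-x_j\|^2,\qquad J(t)=\int_0^t\|\tilde x\|^2d\tau,\qquad\kappa=\frac{kn\sigma^2}{2}\sum_id_i.$$

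Then $u=-\frac k2\nabla\mathcal E$, and

$$\lambda_2\|\tilde x\|^2\le\mathcal E\le\lambda_N\|\tilde x\|^2,\qquad k^2\lambda_2\mathcal E\le\|u\|^2\le k^2\lambda_N\mathcal E .$$

For either adaptation law, Itô's formula gives

$$d\Big(\frac k2\mathcal E\Big)=\Big(\kappa-\|u\|^2-\sum_iu_i^Tf_{\theta_i}(x_i,t)\Big)dt-\sigma u^TdW.\tag{10}$$

A continuous local martingale $\mathcal M$ starting at zero is a time-changed Brownian motion [17]. By the law of the iterated logarithm, there is an almost surely finite $C$ such that

$$|\mathcal M(t)|\le C\big(1+\langle\mathcal M\rangle_t^{2/3}\big)\tag{11}$$

on its whole interval of definition.

In pathwise estimates, $C$ and the constants implied by $O(\cdot)$ may be random and may change between lines. They never depend on $t$.

### B. A Lower Bound on Volume Contraction

The next lemma expresses that a noisy system can stay localized only by contracting volume. Let $z=(y,\eta)$ solve

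$$dy=b(z,t)\,dt+\nu\,dB,\qquad\dot\eta=h(y,t)$$

up to its explosion time $\zeta$. Here $B$ is a standard Brownian motion, $\nu>0$, and $b,h$ are arbitrary $C^1$ functions. For a $C^1$ field $Y(z,t)$ with values in the space of $y$, define

$$\Gamma_Y(t)=\int_0^t\Big(\operatorname{div}_yb+\nu^2\operatorname{div}_yY-\frac{\nu^2}{2}\|Y\|^2\Big)d\tau+\nu\int_0^tY^TdB.$$

**Lemma 5.** *Let $Y_0,Y_1$ be $C^1$ fields, let $\rho(\cdot)$ be a continuous deterministic function, and let $r=\dim z+1$. For almost every $z(0)$, almost surely,*

$$\Gamma_{Y_0+\rho Y_1}(t)\Big|_{\rho=\rho(t)}\le r\log\big[(1+t)(1+\|z(t)\|)\big]\qquad\text{for nearly all }t<\zeta.$$

*Proof.* Fix $t$ and $Y$, and let $F(z)=(1+\|z\|)^{-r}$, which is integrable. Let $z'$ solve the system with $b$ replaced by $b'=b+\nu^2Y$, and let $\zeta'$ be its explosion time. Apply Girsanov's theorem up to the exit time from a ball, and let the radius increase. Monotone convergence gives

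$$\mathbb E\big[1_{t<\zeta}\,e^{\Gamma_Y(t)}F(z(t))\big]=\mathbb E\Big[1_{t<\zeta'}\exp\Big(\int_0^t\operatorname{div}_yb'(z',\tau)\,d\tau\Big)F(z'(t))\Big].$$

The noise is additive. Hence, for each Brownian path, $z'(0)\mapsto z'(t)$ is an injective $C^1$ map on the open set $\{\zeta'>t\}$. Since $h$ does not depend on $\eta$, Liouville's formula shows that its Jacobian determinant is the exponential on the right. Integrating over the initial condition and changing variables, we obtain

$$\int\mathbb E\big[1_{t<\zeta}\,e^{\Gamma_Y(t)}F(z(t))\big]\,dz(0)\le\int F(z)\,dz .$$

Take $Y=Y_0+\rho(t)Y_1$, multiply by $(1+t)^{-r}$, and integrate over $t$. By Tonelli's theorem, $e^{\Gamma_Y(t)}F(z(t))(1+t)^{-r}$ is almost surely integrable on $[0,\zeta)$ for almost every $z(0)$. It therefore exceeds one only on a set of finite measure. ∎

We use the lemma for countably many choices of $(Y_0,Y_1,\rho)$, so all its conclusions hold simultaneously.

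### C. Proof of Theorem 1

(i) Let $H=\frac k2\mathcal E+\frac1{2g}\|\theta\|^2$. By (2), the derivative of the second summand is $\sum_iu_i^T\psi(x_i,t)\theta_i$. This cancels every term of (10) that contains a parameter, leaving

$$dH=\Big(\kappa-\|u\|^2+k\sum_{\{i,j\}}(x_i-x_j)^T\big(\psi_o(x_i,t)-\psi_o(x_j,t)\big)\Big)dt-\sigma u^TdW.$$

By Assumption 2 and (11), on the interval of existence,

$$|H(t)-\kappa t|\le C\big(1+J(t)\big).\tag{12}$$

On the other hand, (9) and Assumption 3 give

$$\theta^{*T}\big(\vartheta_o(t)-\vartheta_o(0)\big)\ge\frac{gkc\lambda_2}{N}J(t).\tag{13}$$

Hence $J\le C(1+\sqrt H)$. Substituting this into (12) gives $H\le C(1+t)$, and consequently

$$\|\theta(t)\|+J(t)+|H(t)-\kappa t|\le C\sqrt{1+t}.\tag{14}$$

Now $\|b\|\le C\sqrt{1+t}\,(1+\|x\|)$. Gronwall's inequality shows that the solution is global and that

$$\log(1+\|x(t)\|)=O(t^{3/2}).\tag{15}$$

By (14), the times in $[2^m,2^{m+1}]$ at which $\|\tilde x\|^2>t^{3/4}$ have measure $O(2^{-m/4})$. Thus $\mathcal E=O(t^{3/4})$ for nearly all $t$. Since $\|\theta\|^2=2gH-gk\mathcal E$, the estimate (14) yields (4).

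(ii) The upper bounds are contained in (14). For the lower bounds, apply Lemma 5 to $z=(x,\theta)$ with $Y_0=0$, $Y_1=\tilde x$, and $\rho(t)=K\sqrt t$, where $K\in\mathbb N$. We have

$$\operatorname{div}\tilde x=n(N-1),\qquad\operatorname{div}b=O(\sqrt t),\qquad\int_0^t\tilde x^TdW=O(t^{1/3}).$$

With (15), the lemma gives, for nearly all $t$,

$$\sigma^2Kn(N-1)\,t^{3/2}-\frac{\sigma^2K^2}{2}\,tJ(t)\le Ct^{3/2}+CKt^{5/6},$$

where $C$ does not depend on $K$. Choose $K$ with $\sigma^2Kn(N-1)>2C$. Then $J(t)\ge c'\sqrt t$ for some $c'>0$ and nearly all $t$. Since $J$ is nondecreasing, the same holds for all large $t$ with a smaller $c'$. Inequality (13) completes the proof. ∎

### D. Proof of Theorem 2

Part (i) is proved in the Appendix. For part (ii), we work on the event where

$$X(t):=1+\sup_{\tau\le t}\|x(\tau)\|=o(t^{1/4}).$$

*Step 1: Energy balance of one agent.* For $j\in\mathcal N_i$, let $e_{ij}=x_j-x_i$ and

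$$A_{ij}(t)=\int_0^te_{ij}^T(b_i+b_j)\,d\tau.$$

Itô's formula for $\frac12\|e_{ij}\|^2$, with (11) and (14), gives $\int_0^te_{ij}^T(b_j-b_i)\,d\tau=-n\sigma^2t+o(t)$. Since $\psi_o=0$,

$$\frac d{dt}\frac{\|\theta_i\|^2}{2g}=k\sum_{j\in\mathcal N_i}e_{ij}^Tb_i-\|u_i\|^2 .$$

Writing $2b_i=(b_i+b_j)-(b_j-b_i)$ and using (14), we get

$$\|\theta_i(t)\|^2=gkn\sigma^2d_i\,t+gk\sum_{j\in\mathcal N_i}A_{ij}(t)+o(t).\tag{16}$$

It remains to show that the exchange terms $A_{ij}$ are $o(t)$.

*Step 2: Dissipation.* Write $\theta_i=\operatorname{col}(\alpha_i,\beta_i)$ with $\alpha_i\in\mathbb R^q$, and let $U=\operatorname{col}(U_1,\dots,U_q)$. Then $b=\nabla_x\Phi$, where

$$\Phi=\sum_i\big(\alpha_i^TU(x_i)+x_i^T\phi(t)\beta_i\big)-\frac k2\mathcal E .$$

By Itô's formula,

$$Q(t):=\int_0^t\Big(\|b\|^2+\frac{\sigma^2}2\operatorname{div}b\Big)d\tau+\sigma\int_0^tb^TdW=\Phi\Big|_0^t-\int_0^t\Big(\frac{\partial\Phi}{\partial\theta}\dot\theta+\sum_ix_i^T\dot\phi\,\beta_i\Big)d\tau.$$

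Assumption 2 and (14) give

$$\Phi=O(\sqrt tX^2),\qquad\frac{\partial\Phi}{\partial\theta}\dot\theta=O(X^3\|\tilde x\|),\qquad\int_0^t\|\tilde x\|\,d\tau=O(t^{3/4}).$$

By (9), the mean of the $\beta_i$ is constant, so $\sum_ix_i^T\dot\phi\beta_i=O(X+\sqrt t\,\|\tilde x\|)$. Therefore

$$Q(t)=O\big(\sqrt tX^2+t^{3/4}X^3+tX+t^{5/4}\big)=o(t^{3/2}).\tag{17}$$

*Step 3: Exchange is limited by dissipation.* Let $Z$ be the field whose $i$th and $j$th blocks both equal $e_{ij}$ and whose other blocks vanish. Then $\operatorname{div}Z=0$ and $A_{ij}=\int_0^t Z^Tb\,d\tau$. For $Y=\frac2{\sigma^2}(\rho Z-b)$, expanding the square gives

$$\frac{\sigma^2}2\Gamma_Y(t)=2\rho A_{ij}(t)-Q(t)-\rho^2\int_0^t\|Z\|^2d\tau+\sigma\rho\int_0^tZ^TdW.$$

The last two integrals are $O(\sqrt t)$ and $O(t^{1/3})$. Apply Lemma 5 with $\rho(t)=\pm\sqrt t/K$, $K\in\mathbb N$. On our event, its right-hand side is $O(\log t)$. By (17), for each $K$,

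$$|A_{ij}(t)|\le Ct/K+o(t)\qquad\text{for nearly all }t,$$

with $C$ independent of $K$.

Every large $t$ lies within distance one of a time at which this holds for all edges. Over a unit interval, $\theta$ changes by $O(X^2)=o(\sqrt t)$. Hence (16) gives

$$\limsup_{t\to\infty}\big|\|\theta_i(t)\|^2/t-gkn\sigma^2d_i\big|\le C/K .$$

Letting $K\to\infty$ proves the claim. ∎

### E. Proof of Theorem 3

(i) Fix a large $M$. Let $T_M$ be the minimum of $T$ and the first time at which $\|(x,\theta)\|$ or $\|(1_N\otimes s,\eta)\|$ reaches $M$. In this part, constants are deterministic and independent of $k$. Call a process *negligible* if its supremum over $[0,T_M]$ tends to zero in mean square as $k\to\infty$. We write $\simeq$ for equality up to a negligible process.

*Step 1: Fast modes.* Let $(r_{il})_{i=1}^N$, for $l=2,\dots,N$, be orthonormal eigenvectors of $\mathcal L$ for the eigenvalues $\lambda_l$. Put $\xi_l=\sum_ir_{il}x_i$ and $B_l=\sum_ir_{il}W_i$. The $B_l$ are independent standard Brownian motions, independent of $\bar W$, and

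$$\tilde x_i=\sum_lr_{il}\xi_l,\qquad u_i=-k\sum_l\lambda_lr_{il}\xi_l,\qquad\sum_lr_{il}^2=1-\frac1N .$$

Up to time $T_M$,

$$d\xi_l=\big(-k\lambda_l\xi_l+O(1)\big)dt+\sigma\,dB_l,\qquad d\chi_o=\big(f_{\vartheta_o}(\chi_o,t)+O(\|\tilde x\|)\big)dt+\sigma\,d\bar W.\tag{18}$$

Since $\xi_l(0)=0$, the mode $\xi_l$ differs by $O(1/k)$ from the Ornstein–Uhlenbeck process $\sigma\int_0^te^{-k\lambda_l(t-\tau)}dB_l$. That process has sixth moment $O(k^{-3})$, and its supremum over $[0,T]$ has second moment $O(k^{-1}\log k)$. The following processes are therefore negligible:

- every process of size $O(\|\tilde x\|)$;
- the Lebesgue and Itô integrals of such processes;
- the integral $\int_0^tk\|\tilde x\|^3d\tau$.

*Step 2: The parameter equation.* Let $v$ be a column of $\psi$, and let $D=\frac{\partial v}{\partial x}(\chi_o,t)$. Taylor's formula gives

$$v^T(x_i,t)u_i=v^T(\chi_o,t)u_i+u_i^TD\tilde x_i+O(k\|\tilde x\|^3).\tag{19}$$

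By (18), $v(\chi_o,t)$ and $D$ are Itô processes with bounded coefficients. They have zero covariation with the $\xi_l$.

For the first term in (19), we use

$$u_i\,dt=d\tilde x_i-\big(\psi(\chi_o,t)(\theta_i-\vartheta_o)+O(\|\tilde x\|)\big)dt-\sigma\,d(W_i-\bar W).$$

Integration by parts shows that $\int v^T(\chi_o,\tau)\,d\tilde x_i\simeq0$. Hence

$$\int v^T(\chi_o,\tau)u_i\,d\tau\simeq-\int v^T(\chi_o,\tau)\big[\psi(\chi_o,\tau)(\theta_i-\vartheta_o)\,d\tau+\sigma\,d(W_i-\bar W)\big].$$

For the second term, Itô's formula for $\xi_l^TD\xi_m$ gives

$$k(\lambda_l+\lambda_m)\int\xi_l^TD\xi_m\,d\tau\simeq\sigma^2\delta_{lm}\int\operatorname{tr}D\,d\tau .$$

Therefore

$$\int u_i^TD\tilde x_i\,d\tau=-\sum_{l,m}r_{il}r_{im}\,k\lambda_l\int\xi_l^TD\xi_m\,d\tau\simeq-\frac{\sigma^2}{2}\Big(1-\frac1N\Big)\int\operatorname{div}v(\chi_o,\tau)\,d\tau.$$

*Step 3: Comparison.* We have shown that $(\chi_o,\theta)$ satisfies the integral form of (5) up to negligible terms. The coefficients of (5) are Lipschitz on bounded sets. By Doob's and Gronwall's inequalities, $(\chi_o-s,\theta-\eta)$ is negligible, and so is $(x-1_N\otimes s,\theta-\eta)$.

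If this last difference stays below one up to $T_M$, and if $\|(1_N\otimes s,\eta)\|\le M-1$ on $[0,T]$, then $T_M=T$. Letting $k\to\infty$ and then $M\to\infty$ proves (i).

(ii) Along (6),

$$\operatorname{div}f_{\eta_o}(s,t)\ge\eta_o^T\operatorname{div}\psi(s,t)=-\frac d{dt}\frac{\|\eta_o\|^2}{2\gamma}.$$

Any contraction of volume therefore increases the norm of the parameter. Apply Lemma 5 to (6) with $\nu^2=\sigma^2/N$ and $Y=\rho s$, where $\rho$ is a positive rational constant. If $S<\infty$, the martingale term is $O(t^{2/3})$ by (11). The dyadic argument of Section III-C also gives $\|s(t)\|\le t$ for nearly all $t$. Hence

$$\frac{\|\eta_o(t)\|^2}{2\gamma}+r\log\big(1+\|\eta_o(t)\|\big)\ge\nu^2\Big(\rho n-\frac{\rho^2S}{2}\Big)t-o(t)\qquad\text{for nearly all }t.$$

The supremum over $\rho$ of the coefficient of $t$ is $\nu^2n^2/(2S)$. Choose $\rho$ so that the coefficient exceeds $K/(2\gamma)$. The inequality then excludes $\|\eta_o(t)\|^2<Kt$ for nearly all $t$. ∎

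### F. Proof of Theorem 4

All constants in this proof are deterministic and independent of $\sigma\in[0,1]$. Since $\theta_i\in\Theta$, the drift $b$ has linear growth in $x$. The solution is therefore global and has finite moments. Put $\theta^\circ=\vartheta_o(0)$. The two ends of an edge contribute opposite terms to (7), so

$$\frac1N\sum_iw_i(t)=\theta^\circ\qquad\forall t\ge0.\tag{20}$$

*Step 1: State disagreement.* The function $\Omega(w)=\frac12\|w-\theta^\circ\|^2-\frac12\|w-\Pi(w)\|^2$ is nonnegative and $C^1$, with gradient $\Pi(w)-\theta^\circ$. Let

$$V=\frac k2\mathcal E+\frac1g\sum_i\Omega(w_i).$$

With $\psi_i=\psi(x_i,t)$, the law (7) gives

$$\frac d{dt}\frac1g\sum_i\Omega(w_i)=-\frac k2\sum_{\{i,j\}}(x_i-x_j)^T(\psi_i+\psi_j)(\theta_i-\theta_j).$$

The last drift term of (10) equals $k\sum_{\{i,j\}}(x_i-x_j)^T\big(f_{\theta_i}(x_i,t)-f_{\theta_j}(x_j,t)\big)$. With $\theta_{ij}=(\theta_i+\theta_j)/2\in\Theta$, we have

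$$f_{\theta_i}(x_i,t)-f_{\theta_j}(x_j,t)=\tfrac12(\psi_i+\psi_j)(\theta_i-\theta_j)+f_{\theta_{ij}}(x_i,t)-f_{\theta_{ij}}(x_j,t).$$

The terms in $\theta_i-\theta_j$ cancel, and the drift of $V$ is at most $\kappa-k(k\lambda_2-L)\mathcal E$. Consequently,

$$\mathbb EJ(t)\le C(1+\sigma^2t).\tag{21}$$

*Step 2: Size of the state.* Assumption 4(a) and $x^Tu\le0$ give $x^Tb\le Nc_0-c_1\|x\|^2$. Take $M_0\ge\|x(0)\|$ with $M_0^2\ge2Nc_0/c_1$. The $C^2$ function $G=(\|x\|-M_0)_+^4$ has drift at most

$$-2c_1G+C\sigma^2\sqrt G\le-c_1G+C\sigma^4 .$$

Thus $\mathbb EG(t)\le C\sigma^4$. With $M=M_0+1$, Markov's inequality gives

$$\mathbb P\big(\|x(t)\|>M\big)\le C\sigma^4\qquad\forall t\ge0.\tag{22}$$

*Step 3: Parameter disagreement.* Take $\ell$ and $c_2$ from Assumption 4(b) for this $M$. For $I=[t_0,t_0+\ell]$, define

$$\epsilon=\Big(\int_I\|\tilde x\|^2dt\Big)^{1/2}+\sigma\sup_{t\in I}\|W(t)-W(t_0)\|.$$

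We claim that

$$\|x(t_0)\|\le M\quad\Longrightarrow\quad\|\theta_i(t_0)-\theta_j(t_0)\|\le C\epsilon\quad\forall i,j.\tag{23}$$

Since $\Theta$ is bounded, we may assume $\epsilon\le1$. Gronwall's inequality then bounds $x$ on $I$ by a constant. By (7), $\theta$ varies by $O(\epsilon)$ on $I$.

Let $y$ solve $\dot y=f_{\vartheta_o(t_0)}(y,t)$ with $y(t_0)=\chi_o(t_0)$, noting that $\vartheta_o(t_0)\in\Theta$. Gronwall's inequality gives $\sup_I\|\chi_o-y\|=O(\epsilon)$. Put

$$\Delta=\theta_i(t_0)-\theta_j(t_0),\qquad e(t)=x_i(t)-x_j(t)-\sigma(W_i-W_j)\Big|_{t_0}^t .$$

Then $e$ is continuously differentiable, and

$$\dot e=\psi(y,t)\Delta+O(\|\tilde x\|+\epsilon),\qquad\int_I\|e\|\,dt=O(\epsilon).\tag{24}$$

The function $\psi(y(t),t)$ and its derivative are uniformly bounded on $I$. So there is a $C^1$ cutoff $\varphi\ge0$ of fixed shape, vanishing at both ends of $I$, such that $\int_I\varphi\,\psi^T\psi\,dt\ge\frac{c_2}2I_p$. Multiply (24) by $\varphi\,(\psi(y,t)\Delta)^T$ and integrate by parts. This gives $\frac{c_2}2\|\Delta\|^2\le C\epsilon\|\Delta\|$, which proves (23).

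*Step 4: The agreed value.* Let $\Theta$ contain the ball of radius $r_0>0$ about $\theta^\circ$. The vector $v_i=w_i-\theta_i$ satisfies $v_i^T(\vartheta-\theta_i)\le0$ for all $\vartheta\in\Theta$. Hence $v_i^T(\theta_i-\theta^\circ)\ge r_0\|v_i\|$.

Suppose that $\|\theta_i-\vartheta_o\|\le r_0$ for all $i$. Then $v_i^T(\vartheta_o-\theta^\circ)\ge0$ for all $i$. By (20), the mean of the $v_i$ is $\theta^\circ-\vartheta_o$, and so $\vartheta_o=\theta^\circ$. Whether or not the supposition holds, it follows that

$$\|\theta_i-\theta^\circ\|\le\Big(1+\frac{\operatorname{diam}\Theta}{r_0}\Big)\max_j\|\theta_j-\vartheta_o\|.$$

Combining this with (22) and (23), we obtain

$$\mathbb E\|\theta_i(t_0)-\theta^\circ\|^2\le C\Big(\sigma^2+\mathbb E\int_{t_0}^{t_0+\ell}\|\tilde x\|^2dt\Big).$$

Integrating over $t_0$ and using (21) proves (8).

If $\sigma=0$, Step 2 shows that $x$ is bounded. The integrand of (8) is then uniformly continuous and integrable, so it tends to zero. ∎

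## IV. Examples

**The forced scalar agent of [5].** Let $\psi_o=0$, $\psi=[-x,\ \sin t]$, and $\theta_i=(\alpha_i,\beta_i)$. Without noise, and under the conditions of [5], the agents learn a common sinusoidal motion. With any noise, Theorem 2(i) shows that this motion dies out from almost every initial condition. On a path with three nodes, the damping of the middle agent divided by that of an end agent tends to $\sqrt2$, however similar the agents were at first.

Under (7), take $\Theta$ to be a rectangle in $\{\alpha>0,\beta>0\}$ with the initial average in its interior. Then (8) holds for all $k,g>0$.

**Nonlinear regressors.** Let $\psi_o=0$ and $\psi=[-x,\nabla U_2(x),\dots,\nabla U_q(x),\phi(t)]$ satisfy Assumption 2, with $\nabla U_2,\dots,\nabla U_q$ bounded. On an irregular connected graph, for almost every initial condition, almost surely,

$$\limsup_{t\to\infty}\ \max_{i,j}\|\theta_i(t)-\theta_j(t)\|/\sqrt t>0 .$$

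Indeed, suppose otherwise. Theorem 1(ii), with $\theta^*$ the first unit vector, then shows that the first component of every $\theta_i$ is $\asymp\sqrt t$. The other columns contribute a forcing of size $O(\sqrt t)$, so $x$ is bounded by estimate (27) in the Appendix. Theorem 2(ii) gives a contradiction.

**A non-contractive agent.** Let $\psi_o=2\tanh x$, $\psi=[-x,\ \sin t]$, and $\Theta=[\frac12,1]\times[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. Every $f_\vartheta$ with $\vartheta\in\Theta$ is expanding near the origin, and Assumption 4(a) holds.

No solution is a multiple of $\sin t$ over a full period: evaluating the equation at a zero of $\sin t$ forces the multiple to vanish, and then $\beta=0$. By compactness and periodicity, Assumption 4(b) holds with $\ell=2\pi$. Thus (2) diverges by Theorem 1, while (7) satisfies (8) when $k\lambda_2>3/2$ and the initial average is interior to $\Theta$.

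**Oscillators and chaos.** Consider Van der Pol agents $\dot y=v$, $\dot v=\mu(1-y^2)v-\omega y$ with parameters $(\mu,\omega)$, and with coupling and noise in both coordinates. Here $\operatorname{div}\psi_o=0$, and (6) gives

$$\dot\mu=\gamma(y^2-1),\qquad\dot\omega=0.$$

By Theorem 3(ii), from almost every initial condition of (6), a collective motion with bounded mean square almost surely forces $\mu$ to be unbounded.

For Lorenz agents with the usual parameters $(a,r,b)$, we have $\operatorname{div}\psi=(-1,0,-1)$. The mean parameter in (6) therefore follows the straight line $(a+\gamma t,\ r,\ b+\gamma t)$. Starting from $(10,28,8/3)$, the classical stability condition $r<a(a+b+3)/(a-b-1)$ for the nontrivial equilibria is met once $\gamma t\ge0.57$.

## V. Conclusion

Synchronization can make agents alike, but under independent noise the same mechanism also changes what they agree on. In the strong-coupling limit, the change follows the negative divergence of the regressor. At fixed gains, a contractive direction in the model class leads to divergence at an exact rate, and in the class of Theorem 2(i) the leading term of each parameter records only the agent's degree. An update that is antisymmetric across each edge prevents the drift.

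Three limitations remain. Theorem 2(ii) is conditional on the growth of the states. Theorem 3(ii) concerns the limit (6), and we do not claim it for finite $k$. Assumption 4(b) excludes autonomous oscillators that have an equilibrium at which the regressor is not exciting.

## Appendix: Proof of Theorem 2(i)

The system is

$$dx_i=(-\alpha_ix_i+\phi\beta_i+u_i)\,dt+\sigma\,dW_i,\qquad\dot\alpha_i=gk\sum_j\mathcal L_{ij}x_i^Tx_j,\qquad\dot\beta_i=g\phi^Tu_i.$$

Let $\alpha_o$ and $\beta_o$ be the means, and let $\tilde\beta_i=\beta_i-\beta_o$. Then $\beta_o$ is constant, (14) holds, and $\alpha_o\asymp\sqrt t$ by Theorem 1(ii). We first find arbitrarily late times at which every $\alpha_i$ is positive and of order $\sqrt t$, and then show that this persists.

*Step 1: An integral bound on the state.* The mean state satisfies

$$d\chi_o=\big(-\alpha_o\chi_o+O(1+\sqrt t\,\|\tilde x\|)\big)dt+\sigma\,d\bar W .$$

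By Itô's formula and Young's inequality, for large $t$ and some $c'>0$,

$$d\frac{\|\chi_o\|^2}{\sqrt t}\le\big(-c'\|\chi_o\|^2+C\|\tilde x\|^2+Ct^{-1/2}\big)dt+\frac{2\sigma}{\sqrt t}\chi_o^Td\bar W.$$

By (11), the martingale is absorbed by the negative term. With (14), we obtain

$$\int_0^t\|x\|^2d\tau=O(\sqrt t),\qquad\int_0^t\|x\|\,d\tau=O(t^{3/4}).\tag{25}$$

*Step 2: Good starting times.* Let $I_m=[3\ell m,3\ell(m+1)]$. By (25), there are a constant $C$ and infinitely many $m$ with $\int_{I_m}\|x\|^2dt\le Cm^{-1/2}$. We consider only such $m$.

Since $\|\dot\theta\|\le C(1+\|x\|)\|x\|$, the parameters vary by $O(m^{-1/4})$ on $I_m$. In this step, $\alpha_i$ and $\beta_i$ denote their values at any one time in $I_m$.

Let $\varphi\ge0$ be a $C^1$ function of period $3\ell$ that vanishes at the ends of $I_m$ and equals one on its middle third. With all integrals taken over $I_m$, put

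$$P=\int\varphi\,\phi^T\phi\,dt\ge c_\phi I,\qquad v=\int\varphi\,\phi^Tx_i\,dt=O(m^{-1/4}).$$

For a continuous local martingale $\mathcal M$ starting at zero and $\rho>0$, the exponential martingale inequality states that

$$\mathbb P\Big(|\mathcal M(t)|\ge\frac\rho2\langle\mathcal M\rangle_t+\frac{2\log m}\rho\Big)\le\frac2{m^2}.$$

Use it with $\rho=1$ and with $\rho=m^{1/4}$, for every window, and apply the Borel–Cantelli lemma. Along our windows this gives

$$\int\varphi\,\phi^TdW_i=O(\log m),\qquad\int\varphi\,x_i^TdW_i=o(1).$$

Itô's formula for $\varphi\phi^Tx_i$ and for $\frac12\varphi\|x_i\|^2$ now yields

$$P\beta_i=\alpha_iv+O(\log m),\qquad\alpha_i\int\varphi\|x_i\|^2dt=v^T\beta_i+\frac{n\sigma^2}2\int\varphi\,dt+o(1).$$

The first identity gives $\beta_i=O(m^{1/4})$. Substituting it into the second gives

$$\alpha_i\Big(\int\varphi\|x_i\|^2dt-v^TP^{-1}v\Big)=\frac{n\sigma^2}2\int\varphi\,dt+o(1).$$

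The bracket is a least-squares residual, so it lies in $[0,Cm^{-1/2}]$. Hence $\alpha_i$ is at least a positive constant times $\sqrt m$.

Consequently, there are a rational $a>0$ with $4a^2\le gkn\sigma^2$, a constant $C$, and arbitrarily large times $t_0$ such that

$$\alpha_i(t_0)\ge2a\sqrt{t_0}\ \ \forall i,\qquad\|\beta(t_0)\|\le Ct_0^{1/4},\qquad\|x(t_0)\|\le1.\tag{26}$$

Let $[t_0,t_1)$ be the maximal interval on which $\alpha_i(t)>a\sqrt t$ for all $i$. The remaining estimates hold on this interval, with constants independent of $t_0$.

*Step 3: A pointwise bound on the state.* We have $dx=(-Ax+h)\,dt+\sigma\,dW$, where $h_i=\phi\beta_i$ and $A=(\operatorname{diag}(\alpha_i)+k\mathcal L)\otimes I_n$. The matrix $A$ is symmetric, with spectrum in $[a\sqrt t,C\sqrt t]$. The transition matrix of $-A$ therefore satisfies

$$\|\Xi(t,\tau)\|\le e^{-\frac23a\sqrt t\,(t-\tau)} .$$

For fixed $t$, apply variation of constants pathwise to $\tau\mapsto x(\tau)+\sigma(W(t)-W(\tau))$. This gives

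$$x(t)=\Xi(t,t_0)\big[x(t_0)+\sigma(W(t)-W(t_0))\big]+\int_{t_0}^t\Xi(t,\tau)\big[h(\tau)+\sigma A(\tau)(W(t)-W(\tau))\big]d\tau.$$

The $\frac13$-Hölder seminorms of $W$ on unit intervals have Gaussian tails. So, almost surely, for $t\ge2$ and $0\le\tau\le t$,

$$\|W(t)-W(\tau)\|\le C\big((t-\tau)^{1/3}+(t-\tau)\big)\log t .$$

It follows that

$$\|x(t)\|\le e^{-\frac23a\sqrt t\,(t-t_0)}\|x(t_0)\|+\frac C{\sqrt t}\sup_{[t_0,t]}\|h\|+Ct^{-1/6}\log t.\tag{27}$$

By (14), the state $x$ is bounded on $[t_0,t_1)$, and so is $\dot\theta$.

*Step 4: The forcing parameters.* The time $t_0$ need not be a stopping time. To handle this, we define the stochastic integrals below on all of $[1,\infty)$, for every rational $a>0$, with $\alpha_i$ replaced by $\max\{\alpha_i,a\sqrt t\}$ in the weights. Their quadratic variations are $O(t)$, by (14) and (25). By (11), their increments over $[t_0,t]$ are $O(t^{2/3})$, uniformly in $t_0$. On $[t_0,t_1)$ the replacement changes nothing.

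Let $\mathcal L^+$ be the pseudoinverse of $\mathcal L$, and define

$$\mathcal V=\frac1{2gk}\beta^T(\mathcal L^+\otimes I)\beta-\sum_i\frac{x_i^T\phi\tilde\beta_i}{\alpha_i}.$$

The first term has derivative $-\sum_ix_i^T\phi\tilde\beta_i$. This cancels the contribution of the drift $-\alpha_ix_i$ to the second term. The weights $\phi\tilde\beta_i/\alpha_i$ and their derivatives are bounded, and $(\phi\tilde\beta_i)^T\phi\beta_i\ge\frac12\|\phi\beta_i\|^2-C$. Hence the drift of $\mathcal V$ is at most

$$-\sum_i\frac{\|\phi\beta_i\|^2}{2\alpha_i}+C\|x\|+Ct^{-1/2}.$$

Moreover, $\mathcal V(t_0)\le C\sqrt{t_0}$ by (26), and $\mathcal V\ge\|\tilde\beta\|^2/(2gk\lambda_N)-C$. Integrating, and using (25) and $\alpha_i\le C\sqrt t$, we obtain

$$\|\beta(t)\|^2\le Ct^{3/4},\qquad\int_{t_0}^t\|\phi\beta_i\|^2d\tau\le Ct^{5/4}.\tag{28}$$

*Step 5: The damping parameters.* The drift of $x_i^Tx_j$ is

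$$-(\alpha_i+\alpha_j)x_i^Tx_j+x_j^T(\phi\beta_i+u_i)+x_i^T(\phi\beta_j+u_j)+n\sigma^2\delta_{ij}.$$

By (25), (28), and the Cauchy–Schwarz inequality, $\int_{t_0}^t\|x\|\|\phi\beta_i\|\,d\tau\le Ct^{7/8}$. The weight $\alpha_i/(\alpha_i+\alpha_j)$ and its derivative are bounded. Itô's formula for $\frac{\alpha_i}{\alpha_i+\alpha_j}x_i^Tx_j$ therefore gives

$$\int_{t_0}^t\alpha_ix_i^Tx_j\,d\tau=\frac{n\sigma^2}2\delta_{ij}(t-t_0)+O(t^{7/8}).$$

Since $\frac d{dt}\alpha_i^2=2gk\sum_j\mathcal L_{ij}\alpha_ix_i^Tx_j$ and $\mathcal L_{ii}=d_i$, we conclude that

$$\alpha_i^2(t)=\alpha_i^2(t_0)+gkn\sigma^2d_i\,(t-t_0)+O(t^{7/8}).\tag{29}$$

By (26), the right-hand side is at least $4a^2t-Ct^{7/8}$. If $t_0$ is chosen large enough, this exceeds $2a^2t$ for all $t\ge t_0$. By continuity, $t_1=\infty$.

Now (29) gives $\alpha_i(t)/\sqrt t\to\sigma\sqrt{gkn\,d_i}$, and (28) gives $\beta_i(t)/\sqrt t\to0$. Finally, (27) gives $x(t)\to0$. ∎
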